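# Portfolio Bandits with Censored and Dependent Consumption of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a combinatorial version of the bandit problem with censored consumption of resources. In each round, up to $k$ out of $n$ arms work on the same task and share a resource limit, and all are terminated once $r$ of them have finished. Their consumptions may have any joint distribution. We prove that, for fixed $k$ and up to logarithmic factors, the number of rounds necessary and sufficient to find an $\varepsilon$-optimal schedule is
$$n^k\,\varepsilon^{-\beta},\qquad \beta=2+\frac{\max\{k-2r,\,0\}}{k-1}.$$
The same holds for estimating the joint survival function of the consumptions uniformly. Thus the parametric rate is attainable exactly when at least half of the portfolio may finish. No smoothness is assumed. For races ($r=1$), we also show that the minimax cumulative regret is $\tilde\Theta(T^{3/5})$ for portfolios of two arms and $\tilde\Theta(T^{2/3})$ for portfolios of three.

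## 1 Introduction

A learner in a multi-armed bandit problem sees only the consequences of its own actions. If the actions are algorithms, it may see even less, because a run that exceeds its resource limit returns nothing. Bengs and Hüllermeier [4] modeled this by a learner that chooses one arm and one limit per round. They bounded the cumulative regret for finitely many limits, and the simple regret for a continuum of limits under a smoothness assumption. The first direction they left open is to choose several arms per round.

Solvers for hard problems are commonly used in this way. A *portfolio* divides the available time among several solvers and stops when one succeeds [12, 14, 17, 20]. This brings two new difficulties. First, the runtimes are dependent, since the solvers face the same task, and a portfolio is useful precisely when its members fail on different tasks. Second, the solvers censor each other, since the first to finish ends all other runs. In survival analysis, this is the setting of dependent competing risks, where a fixed experiment cannot identify the joint distribution [19]. Our learner can vary the experiment, and we ask how many rounds it needs.

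Existing results leave the exponent open. If all runtimes are observed, about $\varepsilon^{-2}$ rounds suffice. Treating each point of an $\varepsilon$-grid of allocations as an arm takes $\varepsilon^{-(k+1)}$ rounds. A multivariate distribution function can be learned from about $\varepsilon^{-3}$ unrestricted one-bit queries [5].

We determine the exponent for every portfolio size $k$ and every number $r$ of observed finishers. Section 2 defines the problem. Section 3 gives an algorithm and a lower bound that match in both $n$ and $\varepsilon$. Section 4 treats the cumulative regret of races. Related work is discussed in Section 5, and Section 6 states what remains open. A list of symbols and all proofs are in the supplementary material.

## 2 The Bandit Problem

Fix integers $2\le k\le n$ and $1\le r\le k$. Inequalities between vectors are meant in every coordinate. The notation $\tilde O$ hides factors depending only on $k$, and powers (depending on $k$) of the logarithms of the other parameters.

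**Learning process.** There are $T$ rounds. Each brings a new task and a resource limit $\tau_{\max}=1$. We refer to the resource as time.

**Arms.** A task is a vector $C=(C_1,\dots,C_n)\in(0,\infty]^n$, where $C_i$ is the time arm $i$ needs to solve it. Tasks are drawn independently from an unknown distribution $P$, on which we make no assumption. Its joint survival function is $S(z)=P(C>z)$. Let $Z$ be the set of $z\in\mathbb R_+^n$ with $\sum_i z_i\le1$ and at most $k$ nonzero coordinates.

**Learner.** The learner runs one arm at a time and uses at most $k$ arms per round. It may suspend and resume them. A *schedule* is a finite list of slices $(i_1,\tau_1),\dots,(i_s,\tau_s)$ with total length $1$ and at most $k$ distinct arms. We identify it with the path $\gamma:[0,1]\to Z$, where $\gamma_i(u)$ is the time given to arm $i$ up to time $u$.

**Feedback.** Arm $i$ finishes when it has received time $C_i$, and the learner sees this happen. The round ends at time $1$ or when $r$ arms have finished, whichever comes first. If $r>1$, the learner may change its plan after each finisher. We call the case $r=1$ a *race*.

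**Profit and loss account.** The task is solved at the time $\sigma$ at which the first arm finishes. All solutions earn the same reward, so only costs matter. The loss is $c(\sigma)$ if the task is solved and $1$ otherwise. Here $c:[0,1]\to[0,1]$ is known, continuous and nondecreasing, with $c(0)=0$. The choice $c(x)=x/10$ gives the normalized PAR10 score, and $c=0$ counts timeouts. Let $\nu$ be the probability measure on $[0,1]$ with $\nu([0,x))=c(x)$. The expected loss of a schedule is
$$L(\gamma)=\int S(\gamma(u))\,\nu(du).\tag{1}$$

**Example 1.** Each of two solvers needs time $1/2$ on half of the tasks and never finishes on the rest. The schedule $(1,\frac12),(2,\frac12)$ times out on half of the tasks if the solvers fail together, and never if they complement each other. Running one solver per round cannot distinguish these cases.

**Quality of a learner.** A learner that recommends $\hat\gamma$ after $T$ rounds has *simple regret* $\mathbb E L(\hat\gamma)-\inf_\gamma L(\gamma)$. In a race, it plays a schedule $\gamma_t$ in round $t$, and its *cumulative regret* is
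$$\mathcal R_T=\mathbb E\sum_{t=1}^T L(\gamma_t)-T\inf_{\gamma\in\Gamma_s}L(\gamma),$$
where $\Gamma_s$ is the set of schedules with at most $s$ slices and $s\ge k$ is given.

## 3 Simple Regret for Arbitrary Portfolio Sizes

Throughout,
$$\beta=2+\frac{\max\{k-2r,0\}}{k-1}.$$
By (1), an estimate of $S$ with uniform error $\varepsilon$ on $Z$ evaluates all schedules within $\varepsilon$, for all cost functions at once. We construct such an estimate.

### 3.1 Reduction to Box Probabilities

Run each arm alone for $M=2^H$ rounds and sort its consumptions. For $0\le j\le H$, its *grid of level $j$* consists of $0$ and those order statistics that are at most $1$ and whose rank is a multiple of $2^{H-j}$. The grids are nested. Let $\lfloor z\rfloor_j$ round each coordinate of $z$ down to its grid of level $j$.

**Lemma 1.** Let $w_j=k\,2^{-j}\log(2n(M+1)/\delta)$. With probability at least $1-\delta/2$, for all $z\in Z$ and $j\le H$,
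$$0\le S(\lfloor z\rfloor_j)-S(z)\le\sum_iP\big(\lfloor z_i\rfloor_j<C_i\le z_i\big)\le w_j .$$

Let $0=g_0<g_1<\dots$ be the finest grid of an arm. Its *dyadic intervals* of scale $l$ are the sets $(g_{a2^l},g_{(a+1)2^l}]$. A *box* $B$ of order $e\le k$ assigns a dyadic interval $I_i$ to each of $e$ arms, such that the right endpoints sum to at most $1$. We write $P(B)$ for the probability that $C_i\in I_i$ for all these arms.

The *shape* of $B$ consists of its arms and their scales. Distinct boxes of one shape are disjoint. The projection $B_J$ keeps only the arms in $J$, and $B_{-i}$ drops arm $i$. Projections are again boxes.

Each interval $(0,g_a]$ is a disjoint union of at most $H+1$ dyadic intervals. For a grid point $z\in Z$, expanding $\prod_{i:z_i>0}(1-\mathbf 1\{C_i\le z_i\})$ therefore gives
$$S(z)=1+\sum_B\pm P(B),\tag{2}$$
with known signs and at most $(H+2)^k$ terms. It suffices to estimate all box probabilities to a small accuracy $\eta$.

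### 3.2 Box Probability Estimates

Boxes of order $e\le r$ can be observed directly: run their arms to completion, one after another. If $C\in B$, all of them finish in time.

Now let $e>r$, and consider a family of boxes of one shape. A *plan* $(J,i)$ is a set $J$ of $r$ of their arms together with an arm $i\in J$. Under this plan, $B_{J\setminus\{i\}}$ is the *head* of $B$ and $B_{-i}$ is its *line*. For $r=1$, all boxes share the empty head. A *sweep* of the family is the following round.

1. Run the arms of $J\setminus\{i\}$ to completion. Continue only if their consumptions lie in the head of a box of the family.
2. Among the boxes with this head there are, say, $K$ distinct lines. Draw one of them, $Q$, uniformly.
3. For each of the $e-r$ arms outside $J$, choose the left or right endpoint of its interval in $Q$ by a fair coin. Run the arm up to that limit.
4. Give the remaining time to arm $i$.

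A box $B$ of the family receives the score
$$X_B=K\,2^{e-r}(-1)^{\#\{\text{right endpoints chosen}\}}$$
if its line was drawn, no arm finished in step 3, and arm $i$ finished with $C_i\in I_i$. Otherwise $X_B=0$.

One sweep serves all heads, because the task determines which head occurs. It also serves all boxes on the drawn line. The variance of $X_B$ is of order at most $K\cdot P(B_J)$, and the next lemma chooses the plans so that this product is small. Put $\Lambda=2\eta^{-(\beta-2)}$.

**Lemma 2.** Let $\mathcal B$ be a family of boxes of one shape and order $e>r$. Suppose there are numbers $t_J\ge\eta$ such that every $B\in\mathcal B$ satisfies
$$P(B_{-i})\ge\eta\ \text{ for all its arms } i,\qquad t_J/2\le P(B_J)\le 3t_J\ \text{ for all sets } J \text{ of } r \text{ of its arms}.$$
Then $\mathcal B$ can be partitioned into families $\mathcal B^{J,i}$, one for each plan, such that the boxes of $\mathcal B^{J,i}$ with any given head have at most $\Lambda/t_J$ distinct lines.

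**Proposition 3.** In the situation of Lemma 2, perform
$$N=\big\lceil 8\cdot4^k\Lambda\,\eta^{-2}\log(2/\delta')\big\rceil$$
sweeps of $\mathcal B^{J,i}$ with plan $(J,i)$. For each $B\in\mathcal B^{J,i}$, the average score is within $\eta$ of $P(B)$ with probability at least $1-\delta'$.

### 3.3 The SWEEP Algorithm

Given $\varepsilon,\delta\in(0,1/2)$, let $H$ be the least integer with $w_H\le\varepsilon/2$. Set
$$\eta=\frac{\varepsilon}{6(H+2)^k},\qquad \delta'=\frac{\delta}{2(2nM+1)^k}.$$

> **Algorithm 1 (SWEEP).** Build the grids. Then, for $e=1,\dots,k$:
>
> 1. Call a box of order $e$ a *candidate* if all its nonempty proper projections have been declared heavy.
> 2. If $e\le r$, observe each set of $e$ arms directly for $N$ rounds. Let $\hat P(B)$ be the empirical frequency of each candidate $B$.
> 3. If $e>r$, group the candidates into *classes* with equal shape and equal values $t_J=2^{\lfloor\log_2\hat P(B_J)\rfloor}$ for all $|J|=r$. Partition each class as in Lemma 2, and stop with an arbitrary output if this is impossible. Sweep each part $N$ times, and let $\hat P(B)$ be the average score.
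> 4. Declare a candidate *heavy* if $\hat P(B)\ge2\eta$.
>
> Return $\hat S(z)$,  given by (2) at $\lfloor z\rfloor_H$, with $P(B)$ replaced by $\hat P(B)$ for heavy boxes and by $0$ for the others.

### 3.4 Theoretical Guarantees

**Theorem 1.** For every $P$, SWEEP uses $\tilde O(n^k\varepsilon^{-\beta})$ rounds and, with probability at least $1-\delta$,
$$\sup_{z\in Z}|\hat S(z)-S(z)|\le\varepsilon.$$
Consequently, for every cost function, simple regret $\tilde O\big((n^k/T)^{1/\beta}\big)$ is attainable.

The bound cannot be improved for any cost function under which a timeout is worse than a solution at the last moment. This includes PAR10.

**Theorem 2.** Let $\kappa=c(1)<1$. There is a constant $a>0$, depending only on $k$ and $\kappa$, such that for every $T\ge n^k$ and every learner, the simple regret is at least
$$a\,(n^k/T)^{1/\beta}$$
for some distribution $P$.

By (1), the lower bound also applies to uniform estimation of $S$. Some values of $\beta$ are:

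| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|
| $r=1$ | $2$ | $5/2$ | $8/3$ | $11/4$ | $14/5$ |
| $r=2$ | $2$ | $2$ | $2$ | $9/4$ | $12/5$ |
| $r=3$ | – | $2$ | $2$ | $2$ | $2$ |

**Remark 1.** An exponent above $2$ requires both dependence and mutual censoring. If the arms are independent, estimating the marginals takes $\tilde O(n/\varepsilon^2)$ rounds and suffices. If the arms do not censor each other, that is, $r=k$, then $\beta=2$.

## 4 Cumulative Regret of Races

Let $r=1$ and $k\in\{2,3\}$. A sweep may be a poor schedule, so we now explore by modifying good schedules.

### 4.1 Elimination by Postponement

The tool is to postpone a little work of each arm.

**Lemma 4.** Let $\gamma$ be a schedule and $0\le z'\le z\le\gamma(u)$. There is a schedule $\gamma'$ whose path passes through $z'$ and $z$, with
$$L(\gamma')\le L(\gamma)+\sum_iP\big(z_i'<C_i\le\gamma_i(u)\big).$$

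Playing $\gamma'$ reveals a Bernoulli variable with mean $S(z')-S(z)$. The sum in the lemma bounds both its variance and the extra loss.

> **Algorithm 2 (POSTPONE).** Build the grids with $\delta=1/T$ and the least $M=2^H\ge T^{2/(k+3)}$. Let $u_l$ be the $l/M$-quantile of $\nu$, for $l\in[M]$. Initially, the active set contains one schedule of $\Gamma_s$ for each possible *signature* $(\lfloor\gamma(u_l)\rfloor_H)_{l\in[M]}$.
>
> In phase $p=1,\dots,H$, estimate
> $$L_p(\gamma)=\frac1M\sum_{l=1}^M S(\lfloor\gamma(u_l)\rfloor_p)$$
> within $w_p$ for all active $\gamma$, as described below. Remove the schedules whose estimate exceeds the smallest by more than $6w_p$. After phase $H$, play any active schedule.

A *node* of level $j$ is a pair $(l,\lfloor\gamma(u_l)\rfloor_j)$ with $\gamma$ active. For each node, fix one such $\gamma$ as its representative. Put $j_0=\lceil p/2\rceil$. Given $\gamma$ and $l$, let $x$ be the position at time $u_l$ of the representative of the corresponding node of level $j_0$. Then
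$$S(\lfloor\gamma(u_l)\rfloor_p)=S(x)+\big[S(\lfloor x\rfloor_{j_0})-S(x)\big]-\sum_{j=j_0+1}^p\big[S(\lfloor\gamma(u_l)\rfloor_{j-1})-S(\lfloor\gamma(u_l)\rfloor_j)\big].\tag{3}$$

The first two terms depend only on the node of level $j_0$, and the $j$-th summand only on the node of level $j$. Each term is the mean of an observable Bernoulli variable. For $S(x)$, play the representative. For a bracket, play its modification from Lemma 4.

The average over $l$ of each term is estimated separately. Draw $l$ uniformly, and then draw uniformly one of the $K_l$ nodes of the relevant level with index $l$. Observe its Bernoulli variable $Y$. Give the score $K_lY$ to the active schedules that have this node and $0$ to the others. The number of repetitions is given in (9) in Appendix C.

### 4.2 Theoretical Guarantees

**Theorem 3.** Let $r=1$ and $k\in\{2,3\}$. For every $P$ and every cost function, POSTPONE satisfies
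$$\mathcal R_T=\tilde O\big(s\,n^k\,T^{(k+1)/(k+3)}\big).$$

**Theorem 4.** Let $r=1$ and $c(x)=\kappa x$ with $0<\kappa\le1/2$. For all sufficiently large $T$ and every learner, there is a $P$ with $\mathcal R_T=\Omega(T^{3/5})$ if $k=2$, and $\mathcal R_T=\Omega(T^{2/3})$ if $k\ge3$. The constants depend only on $\kappa$.

**Remark 2.** A race of two arms thus has simple regret of order $T^{-1/2}$, yet cumulative regret of order $\sqrt T$ is impossible. For $k\ge4$, running SWEEP and then committing gives the exponent $\beta/(\beta+1)=(3k-4)/(4k-5)$. We do not close the gap between this and $2/3$.

## 5 Related Work

Censored bandits with one arm per round are studied in [4, 18]. Recent models with a shared budget [3, 13] add up the rewards of separate tasks, so the runs do not censor each other. Agarwal, Ghuge and Nagarajan [2] obtain $\tilde O(\sqrt T)$ regret for many adaptive problems with censored feedback, assuming independent variables.

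Task-switching schedules were studied by Sayag, Fine and Mansour [14] and by Streeter, Golovin and Smith [17]. The latter learn schedules from recorded runtimes, or online by paying for complete observations. Streeter and Golovin [16] give efficient algorithms that compete with a constant-factor approximation of the optimum. We compete with the optimum itself and make no claim about running time.

In best-of-$K$ bandits, Simchowitz, Jamieson and Recht [15] hide a parity among $k$ dependent arms to force a search through $\binom nk$ subsets. The factor $n^k$ in Theorem 2 comes from their idea. Their model has no resource limits, and the exponent of the gap is $2$.

For dependent competing risks, Tsiatis [19] proved non-identifiability. Heckman and Honoré [11] and Abbring and van den Berg [1] restore identifiability through covariates. Finite-sample bounds are known for related auction data with independent values [8]. Theorems 1 and 2 give the minimax rate under arbitrary dependence when the experimenter controls the exposure to each risk.

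The closest work to Theorem 1 is that of Castiglioni, Lunghi and Marchesi [5]. They learn a multivariate distribution function on a fine grid from $\tilde O(\varepsilon^{-3})$ one-bit queries. Our use of dyadic boxes, of which few can be heavy, is in the same spirit. The smaller exponents come from the sweeps and from Lemma 2, which rests on Shearer's inequality [9].

POSTPONE combines Lemma 4 with elimination [10] and chaining, which was used under partial feedback in [7]. Perturbations with alternating signs on the corners of a box, as in the proof of Theorem 4, appear in lower bounds for bilateral trade [6].

## 6 Conclusion and Future Work

We have determined the number of censored rounds needed to learn a portfolio of dependent arms, up to logarithmic factors for fixed $k$. The exponent of $1/\varepsilon$ is always below $3$. Each additional finisher lowers it by $2/(k-1)$ until it reaches $2$.

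Three questions remain. The cumulative regret of races is open for $k\ge4$. Our logarithmic factors grow quickly with $k$, and we have not optimized them. Finally, we have assumed that all solutions earn the same reward. With random rewards as in [4], an arm's reward is seen only if that arm finishes. This restricts the choice of plans and may change the exponent.

## References

1. Abbring, J., van den Berg, G.: The identifiability of the mixed proportional hazards competing risks model. J. R. Stat. Soc. B 65 (2003)
2. Agarwal, A., Ghuge, R., Nagarajan, V.: Semi-bandit learning for monotone stochastic optimization. FOCS (2024)
3. Bachoc, F., Cesa-Bianchi, N., Cesari, T., Colomboni, R.: Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844 (2025)
4. Bengs, V., Hüllermeier, E.: Multi-armed bandits with censored consumption of resources. arXiv:2011.00813 (2020)
5. Castiglioni, M., Lunghi, A., Marchesi, A.: The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. Preprint (2026)
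6. Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., Leonardi, S.: Repeated bilateral trade against a smoothed adversary. COLT (2023)
7. Cesa-Bianchi, N., Gaillard, P., Gentile, C., Gerchinovitz, S.: Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT (2017)
8. Cherapanamjeri, Y., Daskalakis, C., Ilyas, A., Zampetakis, M.: Estimation of standard auction models. EC (2022)
9. Chung, F., Graham, R., Frankl, P., Shearer, J.: Some intersection theorems for ordered sets and graphs. J. Combin. Theory A 43 (1986)
10. Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7 (2006)
11. Heckman, J., Honoré, B.: The identifiability of the competing risks model. Biometrika 76 (1989)
12. Huberman, B., Lukose, R., Hogg, T.: An economics approach to hard computational problems. Science 275 (1997)
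13. Montanari, G., Fiegel, C., Pla, C., Saha, A., Perchet, V.: Learning to allocate resources with censored feedback. arXiv:2602.06565 (2026)
14. Sayag, T., Fine, S., Mansour, Y.: Combining multiple heuristics. STACS (2006)
15. Simchowitz, M., Jamieson, K., Recht, B.: Best-of-K bandits. COLT (2016)
16. Streeter, M., Golovin, D.: An online algorithm for maximizing submodular functions. NeurIPS (2008)
17. Streeter, M., Golovin, D., Smith, S.: Combining multiple heuristics online. AAAI (2007)
18. Tornede, A., Bengs, V., Hüllermeier, E.: Machine learning for online algorithm selection under censored feedback. AAAI (2022)
19. Tsiatis, A.: A nonidentifiability aspect of the problem of competing risks. PNAS 72 (1975)
20. Xu, L., Hutter, F., Hoos, H., Leyton-Brown, K.: SATzilla: Portfolio-based algorithm selection for SAT. JAIR 32 (2008)

# Supplementary Material

## List of Symbols

| Symbol | Meaning |
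|---|---|
| $n,k,r$ | number of arms, portfolio size, number of observed finishers |
| $C,P,S$ | consumption vector, its distribution, its survival function |
| $\gamma,L,\nu$ | schedule, expected loss, cost measure in (1) |
| $\lfloor z\rfloor_j,\ w_j$ | rounding to level $j$, bound on the resulting error |
| $B_J,\ B_{-i}$ | projections of a box |
| $\eta,\ \Lambda$ | accuracy for boxes, variance scale $2\eta^{-(\beta-2)}$ |
| $\lesssim,\gtrsim,\asymp$ | comparison up to positive factors depending only on $k$ and $\kappa$ |

## A Proof of Theorem 1: Error Bound of SWEEP

We use Bernstein's inequality in the following form. Consider $N$ i.i.d. variables with absolute value at most $b$ and second moment at most $v$. Their average deviates from its mean by more than $\eta$ with probability at most $2\exp\big(-N\eta^2/(2v+\frac43b\eta)\big)$.

We also use Shearer's inequality [9]. Let $\mathcal F$ be a nonempty finite subset of a product of $d$ sets, and let $0\le m\le d$. Then the geometric mean of the sizes of the projections of $\mathcal F$ onto $m$ coordinates is at least $|\mathcal F|^{m/d}$.

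**Proof of Lemma 1.** Fix an arm with distribution function $F$. Represent its $M$ consumptions as $F^{-1}(U_t)$ with independent uniform $U_t$, and set $U_{(0)}=0$, $U_{(M+1)}=1$. Let $\ell=\log(2n(M+1)/\delta)$. Each spacing $U_{(a+1)}-U_{(a)}$ exceeds $\ell/M$ with probability at most $e^{-\ell}$. So, with probability at least $1-\delta/2$, no spacing of any arm does.

Given $x\in[0,1]$, let $a$ be the number of samples with $U_t\le F(x)$. Let $a'\le a$ be the largest multiple of $2^{H-j}$. Then $F(\lfloor x\rfloor_j)\ge U_{(a')}$ and $F(x)\le U_{(a+1)}$, so
$$F(x)-F(\lfloor x\rfloor_j)\le 2^{H-j}\ell/M=2^{-j}\ell.$$
Sum over the at most $k$ nonzero coordinates of $z$. The other two inequalities follow from monotonicity and a union bound. ∎

**Proof of Lemma 2.** Let $\mathcal F\subseteq\mathcal B$ be nonempty, and write $\mathcal F_J=\{B_J:B\in\mathcal F\}$. Since boxes of one shape are disjoint,
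$$|\mathcal F_{-i}|\le1/\eta,\qquad|\mathcal F_J|\le2/t_J\quad\text{for }|J|=r.$$
Put $d=e-1$, so that $r\le d\le k-1$. Let $G_m$ be the geometric mean of $|\mathcal F_J|$ over all sets $J$ of $m$ of the $e$ arms. Applying Shearer's inequality to each $\mathcal F_{-i}$ and taking the geometric mean over $i$ gives $G_m\ge G_d^{m/d}$ for $m\le d$.

Hence the geometric mean over all plans of
$$\frac{|\mathcal F_{-i}|}{|\mathcal F_{J\setminus\{i\}}|\,|\mathcal F_J|}$$
equals
$$\frac{G_d}{G_{r-1}G_r}\le G_d^{\,1-(2r-1)/d}\le\eta^{-(\beta-2)}.$$
The last step uses $1\le G_d\le1/\eta$ and $1-\frac{2r-1}{d}\le\frac{k-2r}{k-1}$. Some plan therefore satisfies
$$\frac{|\mathcal F_{-i}|}{|\mathcal F_{J\setminus\{i\}}|}\le\eta^{-(\beta-2)}|\mathcal F_J|\le\frac\Lambda{t_J}.$$
The left side is the average number of lines per head. So some head has at most $\Lambda/t_J$ lines in $\mathcal F$.

Start with $\mathcal F=\mathcal B$. Move all boxes with such a head into $\mathcal B^{J,i}$, and repeat with the remaining boxes. Each pair of a plan and a head is used at most once, because no box with that head remains afterwards. This gives the partition. ∎

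**Proof of Proposition 3.** Fix $B$, and let $K\le\Lambda/t_J$ be the number of lines with its head. Suppose that $C\in B_J$, the line of $B$ is drawn, and no arm finishes in step 3. The right endpoints of $B$ sum to at most $1$, so arm $i$ finishes in time, as the $r$-th finisher. Thus $X_B\ne0$ exactly when these three conditions hold.

For an arm $j\notin J$ with interval $(a_j,b_j]$, averaging over its coin contributes the factor
$$\mathbf 1\{C_j>a_j\}-\mathbf 1\{C_j>b_j\}=\mathbf 1\{C_j\in I_j\}.$$
Averaging over the line cancels the factor $K$. Hence $\mathbb EX_B=P(B)$. Moreover,
$$\mathbb EX_B^2\le4^kK\,P(B_J)\le3\cdot4^k\Lambda,\qquad|X_B|\le2^k\Lambda/\eta.$$
Bernstein's inequality gives the claim. ∎

**Proof of Theorem 1.** Suppose all candidates of order less than $e$ have been estimated within $\eta$. Each heavy box $B$ among them then satisfies
$$\eta\le\hat P(B)/2\le P(B)\le3\hat P(B)/2.$$
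If $e>r$, every class thus meets the assumptions of Lemma 2. Each candidate of order $e$ is then estimated within $\eta$ with conditional probability at least $1-\delta'$. This follows from Proposition 3 if $e>r$, and from Hoeffding's inequality if $e\le r$.

There are at most $(2nM+1)^k$ boxes. So, with probability at least $1-\delta$, all candidates are estimated within $\eta$ and the conclusion of Lemma 1 holds.

On this event, every box with $P(B)\ge3\eta$ is declared heavy. Indeed, its projections have probability at least $3\eta$, so by induction it is a candidate, and its estimate is at least $2\eta$. Every term substituted into (2) therefore has error at most $3\eta$, and
$$|\hat S(z)-S(z)|\le3\eta(H+2)^k+w_H\le\varepsilon.$$

It remains to count the rounds. The grids take $nM=\tilde O(n/\varepsilon)$ rounds. There are at most $k\,n^k(H+1)^k$ shapes. Each $t_J$ is a power of two between $\eta$ and $1$, because it comes from an empirical frequency. So each shape has at most $(1+\log_2(1/\eta))^{2^k}$ classes, and each class has at most $k2^k$ plans. Finally, $N=\tilde O(\varepsilon^{-\beta})$.

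For the simple regret, recommend a schedule that minimizes $\int\hat S(\gamma(u))\,\nu(du)$ within $\varepsilon$. By (1), the simple regret is at most $3\varepsilon+\delta$. Take $\delta=\varepsilon$ and solve for $\varepsilon$ in terms of $T$. ∎

## B Proof of Theorem 2: Lower Bound for the Simple Regret

Let $q\ge2$ be an integer and $\theta\in(0,1]$. We construct about $n^kq^{k-1}$ equally good allocations and improve one of them.

### First part: the reference distribution

Form $k$ groups of $\lfloor n/k\rfloor$ arms. Leftover arms never finish. Groups $1,\dots,k-1$ are *short* and group $k$ is *long*. For a small $h>0$, fixed below, set
$$b_j=h\quad(j<k),\qquad b_k=1-(q+k-1)h.$$
Then $\sum_jb_j+qh=1$. An arm $i$ of group $j$ has consumption $C_i=b_j+hV_i$, with a random level $V_i\in\mathbb N_0\cup\{\infty\}$.

Define
$$A=\frac{1+\kappa}2,\qquad\rho=A^{1/(2k(q+1))},\qquad\alpha=\frac{1+\rho}4,$$
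$$\psi=4^{-k}\Big(\frac{1-\rho}\alpha\Big)^{k-1},\qquad\Psi(y)=\frac{A\rho^y-\kappa}{1-\kappa}-\psi.$$
We have $1-\rho\asymp1/q$ and $\rho^{k(q+1)}=\sqrt A$. Since $\rho\ge3/5$, we have $\psi\le1/16$. Also,
$$A(1-\rho^q)\le A(1-\sqrt A)\le\frac{1-A}2=\frac{1-\kappa}4.$$
Hence $\Psi$ is decreasing on $\{0,\dots,q\}$, with values in $[3/16,1/2]$.

The distribution $P_0$ is generated as follows. Every arm has an independent fair bit $\xi_i$. For $j<k$, draw $X_j$ independently with
$$P_0(X_j=-1)=\tfrac12,\qquad P_0(X_j=x)=\tfrac12(1-\rho)\rho^x\ \ (0\le x\le q),\qquad P_0(X_j=\infty)=\tfrac12\rho^{q+1}.$$
An arm of the short group $j$ has level $V_i=\max\{0,X_j+\xi_i\}$. Consequently,
$$P_0(V_i>y)=\alpha\rho^y\qquad(0\le y\le q).\tag{4}$$

For the long group, an independent fair coin chooses between two cases.

- *Free case.* All long arms have a common independent level $W\in\{0,\dots,q,\infty\}$, with $\Pr(W>y)=2\Psi(y)$ for $0\le y\le q$.
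- *Coupled case.* If $X_1,\dots,X_{k-1}$ are nonnegative with sum at most $q$, set $X_k=q-\sum_{j<k}X_j$. Otherwise set $X_k=-1$. Long arms have level $\max\{0,X_k+\xi_i\}$.

For $y\in\mathbb N_0^k$ with sum $q$, let $E_y$ be the event that the coupled case occurs and $X=y$. Its probability is
$$\mu(y)=2^{-k}(1-\rho)^{k-1}\rho^{q-y_k}\asymp q^{-(k-1)}.$$

### Second part: the optimal allocations

For $z\in Z$, define
$$F(z)=\kappa\,P(C_i>z_i\text{ for all short arms }i)+(1-\kappa)S(z).$$
We claim that under $P_0$,
$$F(z)\ge F^*:=\alpha^{k-1}A\rho^q\qquad\text{for all }z\in Z.\tag{5}$$

First suppose that $z$ gives $b_j+hy_j$ to one arm of each group $j$, where $y\in\mathbb N_0^k$ has sum $q$. In the coupled case, all these arms fail only if $X\ge y$. This forces $X=y$, and all $k$ bits must equal one. That event has probability $2^{-k}\mu(y)=\alpha^{k-1}\rho^{q-y_k}\psi$. With (4),
$$F(z)=\alpha^{k-1}\rho^{q-y_k}\big[\kappa+(1-\kappa)(\Psi(y_k)+\psi)\big]=F^*.$$
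Any other $z$ that gives at least $b_j$ to an arm of each group reaches levels with sum at most $q$. So it satisfies (5) by monotonicity.

Next suppose that no long arm receives $b_k$. Considering the event that all short groups have $X_j=\infty$ gives $F(z)\ge2^{1-k}\sqrt A\ge F^*$.

Finally, suppose that no arm of some short group $j$ receives $b_j$. Consider the event that the other short groups have $X_{j'}=\infty$, and the free case with $W=\infty$. We obtain
$$F(z)\ge2^{2-k}\sqrt A\,\big[\kappa+(1-\kappa)\Psi(q)\big]\ge2^{2-k}\sqrt A\cdot\tfrac34A\rho^q\ge F^*.$$
Here we used $(1-\kappa)\psi\le(1-\kappa)/16\le A\rho^q/4$, together with $A\ge1/2$ and $\alpha\le1/2$. This proves (5).

### Third part: the alternatives

An alternative $\omega$ consists of one arm $i_j$ from each group $j$ and a vector $y\in\mathbb N_0^k$ with sum $q$ and $y_k\ge1$. The set $\Omega$ of alternatives satisfies $|\Omega|\ge2$ and $|\Omega|\gtrsim n^kq^{k-1}$. Let $z^\omega$ give $b_j+hy_j$ to arm $i_j$. These allocations are distinct, and each uses the whole time.

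Define $P_\omega$ by the density
$$1-\theta\,\mathbf 1_{E_y}\prod_{j=1}^k(2\xi_{i_j}-1)$$
with respect to $P_0$. Averaging over one bit shows the following.

> (∗) Suppose that, within $E_y$, an event does not depend on one of the bits $\xi_{i_1},\dots,\xi_{i_k}$. Then it has the same probability under $P_\omega$ and $P_0$.

If $z\in Z$ and $z\ne z^\omega$, some arm $i_j$ receives less than $b_j+hy_j$. Within $E_y$, this arm fails whatever its bit is. The first term of $F$ never depends on $\xi_{i_k}$. By (∗), $F(z)$ is thus unchanged for $z\ne z^\omega$. At $z^\omega$, it drops by $(1-\kappa)\theta2^{-k}\mu(y)$. Let $g\asymp\theta q^{-(k-1)}$ be the smallest such drop over $\Omega$. It does not depend on $h$.

We now pass from $F$ to $L$. A long arm cannot finish before time $b_k$, so every schedule satisfies
$$L(\gamma)\ge F(\gamma(1))-(\kappa-c(b_k)).$$
The schedule that realizes $z^\omega$ with the short arms first has $L\le F(z^\omega)+c(1-b_k)$. By continuity of $c$, we can choose $h$ so small that both error terms are at most $g/4$. Then, under $P_\omega$,
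$$\gamma(1)\ne z^\omega\quad\Longrightarrow\quad L(\gamma)-\inf L\ge g/2.\tag{6}$$

### Fourth part: the information in one round

Fix the past and the learner's internal randomness. Say that the *test* $(i,v)$ takes place when an unfinished arm $i$ of group $j$ reaches time $b_j+hv$. The test succeeds if the arm finishes. The behavior in the round is a finite binary decision tree over tests, and the feedback is a leaf of this tree.

Call a leaf *relevant* for $\omega$ if its path contains all tests $(i_j,y_j)$. If one of these is missing, that arm is tested only at lower levels. By (∗), the leaf then has equal probability under $P_0$ and $P_\omega$.

A relevant leaf spends the whole time on the allocation $z^\omega$. So it is relevant for only one $\omega$, and its path has exactly $q+k$ tests. At most $r-1$ of the first $q+k-1$ tests succeed, since otherwise the round would have ended. A leaf is determined by its sequence of test results. The total number of relevant leaves, over all $\omega$, is therefore at most
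$$2\sum_{f=0}^{r-1}\binom{q+k-1}f\lesssim q^{r-1}.$$

The probability of a relevant leaf changes by at most $\theta\mu(y)\lesssim\theta q^{-(k-1)}$. The leaf is the event that $V_{i_j}=y_j$ for at most $r$ specified groups and $V_{i_j}>y_j$ for the others. In the free case, which is the same under all our distributions, these $k$ conditions are independent. By (4) and the definition of $\Psi$, each equality has probability $\gtrsim1/q$, where we use $y_k\ge1$. Each strict inequality has probability $\gtrsim1$. So the leaf has probability $\gtrsim q^{-r}$ under $P_\omega$.

Let $Q_0$ and $Q_\omega$ be the distributions of the leaf. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\sum_{\omega\in\Omega}\mathrm{KL}(Q_0\|Q_\omega)\lesssim q^{r-1}\cdot\theta^2q^{-2(k-1)}\cdot q^r.\tag{7}$$

### Fifth part: conclusion

Let $D$ be the average over $\omega$ of the divergence between the distributions of the whole interaction under $P_0$ and $P_\omega$. By the chain rule and (7),
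$$D\lesssim\frac{T\theta^2}{n^k\,q^{3k-2r-2}}.\tag{8}$$
Suppose that $D\le1/8$. The events $\{\hat\gamma(1)=z^\omega\}$ are disjoint, so Pinsker's and Jensen's inequalities give
$$\frac1{|\Omega|}\sum_\omega \Pr\nolimits_\omega\big(\hat\gamma(1)=z^\omega\big)\le\frac1{|\Omega|}+\sqrt{D/2}\le\frac34.$$
By (6), the simple regret is then at least $g/8\gtrsim\theta q^{-(k-1)}$ for some $\omega$.

If $2r<k$, then $3k-2r-2=\beta(k-1)$. Take $\theta=1$, and let $q$ be a sufficiently large constant multiple of $(T/n^k)^{1/(\beta(k-1))}$, rounded up. If $2r\ge k$, take $q=2$, and let $\theta$ be a sufficiently small constant multiple of $\sqrt{n^k/T}$. In both cases (8) gives $D\le1/8$, and $g\gtrsim(n^k/T)^{1/\beta}$. ∎

## C Proof of Theorem 3: Regret Bound of POSTPONE

**Proof of Lemma 4.** Execute $\gamma$ up to time $u$, but skip all work of each arm $i$ beyond $z_i'$. This leads to $z'$. Continue to $z$, then to $\gamma(u)$, and follow $\gamma$ from there.

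Suppose that no $C_i$ lies in $(z_i',\gamma_i(u)]$. If $\gamma$ solves the task by time $u$, its first finisher has $C_i\le z_i'$, and $\gamma'$ gives it this much time no later than $\gamma$ does. Otherwise both schedules have the same outcome. Since losses lie in $[0,1]$, a union bound completes the proof. ∎

**Proof of Theorem 3.** We work on the event of Lemma 1.

*Discretization.* The function $u\mapsto S(\gamma(u))$ is nonincreasing with values in $[0,1]$. Replacing $\nu$ by the uniform distribution on its $M$ quantiles thus changes (1) by at most $1/M$. Hence
$$|L(\gamma)-L_p(\gamma)|\le1/M+w_p\le2w_p.$$
Schedules with the same signature have equal $L_H$. So the best initially active schedule is within $4w_H$ of $\inf_{\Gamma_s}L$.

*Number of signatures.* Fix the sequence of at most $s$ arms. Given the slice that contains $u_l$, each $\gamma_i(u_l)$ is an affine function of the slice lengths. The signature is therefore determined by the signs of $O(snM^2)$ affine functions on $\mathbb R^s$. Any $m$ such functions have at most $(2m+1)^s$ sign patterns. The initial active set $\mathcal A$ thus satisfies $\log|\mathcal A|=O(s\log(snM))$.

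*Number of nodes.* Fix $l$, a level $j$ and a set of $k$ arms. Describe a node by the vector of its $k$ grid indices. Two such vectors cannot differ by a positive multiple of $(1,\dots,1)$. Otherwise one underlying point would exceed the other in all $k$ coordinates, although both have sum $u_l$. Counting diagonals, the number of nodes of level $j$ with index $l$ is at most
$$\bar K_j=k\,n^k(2^j+1)^{k-1}.$$

*Estimation.* Consider a term of (3) that belongs to level $j$. Put $v=1$ for $S(x)$ and $v=2w_j$ for a bracket. By Lemma 1, its Bernoulli variable has mean at most $v$. For every active $\gamma$, the score is unbiased for the average of this term over $l$. It is bounded by $\bar K_j$ and has second moment at most $\bar K_jv$.

There are at most $p+1$ terms. By Bernstein's inequality,
$$\Big\lceil2(p+1)^2\,\bar K_j\,\frac{v+w_p}{w_p^2}\,\log\big(2|\mathcal A|H(H+1)T\big)\Big\rceil\tag{9}$$
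repetitions estimate each term within $w_p/(p+1)$. With probability at least $1-1/T$, this holds for all terms, schedules and phases. The failure events contribute at most $2$ to the regret.

*Regret.* Outside these events, the estimates in phase $p$ are within $3w_p$ of $L$. The best schedule of $\mathcal A$ is never removed, and all survivors of phase $p$ are within $12w_p$ of it. So every schedule active in phase $p$ has regret at most $28w_p$ per round. For $p=1$, this holds because $28w_1\ge1$.

Measuring $S(x)$ in phase $p$ therefore costs
$$\tilde O\big(s\bar K_{j_0}/w_p\big)=\tilde O\big(sn^k2^{p(k+1)/2}\big).$$
By Lemma 4, a round for a bracket of level $j$ has regret at most $28w_p+2w_j\le30w_j$. The bracket costs
$$\tilde O\big(s\bar K_jw_j^2/w_p^2\big)=\tilde O\big(sn^k2^{2p+j(k-3)}\big)\le\tilde O\big(sn^k2^{p(k+1)/2}\big),$$
because $j\ge p/2$ and $k\le3$. These bounds remain valid if the horizon ends during a phase. Adding the grids and the rounds after phase $H$, we get
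$$\mathcal R_T=\tilde O\big(nM+sn^kM^{(k+1)/2}+T/M\big).$$
The choice of $M$ gives the claim. ∎

## D Proof of Theorem 4: Lower Bound for the Cumulative Regret

Let $d=\min\{k,3\}-1$, $q=\lceil T^{1/(d+4)}\rceil\ge2$ and $h=1/(4q)$. We use $d$ short arms and one long arm. All other arms never finish.

### First part: the reference distribution

Under $P_0$, the arms are independent. A short arm needs $h$ times a geometric variable on $\{1,2,\dots\}$ with success probability $8h/3$. The long arm needs $1/4$ or $1/2$, with equal probability.

A schedule performs a sequence of tests. A short test takes place when a short arm reaches a positive multiple of $h$, and we give it the price $h$. The two long tests take place when the long arm reaches $1/4$ and $1/2$, and each has price $1/4$. We ignore everything after the second long test. Let $m(\gamma)$ be the number of short tests after the first long test. We claim that
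$$L_0(\gamma)-3\kappa/8\gtrsim m(\gamma)/q.\tag{10}$$

Let the tests have prices $a_1,\dots,a_J$, and let $\pi_l$ be the probability that the first $l$ tests fail. Define a potential $\Phi_l$ after $l$ tests. It equals $3/8$ before the first long test, $1/4$ after it, and $0$ after the second.

A task solved at test $l$ has $\sigma\ge a_1+\dots+a_l$. An unsolved task has loss $1\ge2\kappa\ge\kappa(a_1+\dots+a_J+\Phi_J)$. Hence
$$\frac{L_0(\gamma)}\kappa\ge\sum_l\pi_{l-1}a_l+\pi_J\Phi_J=\frac38+\sum_l\big(\pi_{l-1}a_l+\pi_l\Phi_l-\pi_{l-1}\Phi_{l-1}\big).$$
The summand is zero for both long tests and for short tests before the first long test. For each other short test, it is $\pi_{l-1}h/3$. Before the second long test, $\pi_l\ge\frac12(1-8h/3)^{1/h}\ge e^{-4}/2$. This proves (10).

For $y\in[q]^d$, let $\gamma^y$ run short arm $j$ for time $hy_j$, for each $j$, and then run the long arm. The long arm receives at least $1/2$. Thus $\gamma^y\in\Gamma_s$ always solves the task and attains equality above, so $L_0(\gamma^y)=3\kappa/8$.

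### Second part: the alternatives

Let $\epsilon=\theta q^{-2}$, with a small constant $\theta>0$. Writing $\delta_x$ for the unit mass at $x$, define
$$P_y=P_0-\epsilon\bigotimes_{j=1}^d\big(\delta_{h(y_j+1)}-\delta_{hy_j}\big)\otimes\big(\delta_{1/2}-\delta_{1/4}\big).$$
Each affected atom has mass $\gtrsim q^{-d}\ge q^{-2}$ under $P_0$. For small $\theta$, $P_y$ is therefore a probability distribution with $P_y\ge P_0/2$. Its survival function is $S_0-\epsilon\mathbf 1_{B_y}$, where
$$B_y=\prod_{j=1}^d\big[hy_j,h(y_j+1)\big)\times\big[\tfrac14,\tfrac12\big).$$
By (1) and (10),
$$L_y(\gamma^y)=\frac{3\kappa}8-\frac{\kappa\epsilon}4,\qquad L_y(\gamma)\ge\frac{3\kappa}8-\epsilon\,\mathbf 1\{\gamma\text{ visits }B_y\}.\tag{11}$$

A schedule visits at most $1+m(\gamma)$ of these sets. The distribution of its feedback is determined by $u\mapsto S(\gamma(u))$, so it is unchanged unless $\gamma$ visits $B_y$. If it does, exactly two outcomes change in probability, each by $\epsilon$. One is success at the test by which $\gamma$ enters $B_y$. The other is success at the test by which it leaves, or the timeout if it never leaves.

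Under $P_0$, these outcomes have probability $\gtrsim1/q$. If $m(\gamma)=0$, they are long tests or the timeout and have probability $\gtrsim1$. Let $Q_0^\gamma$ and $Q_y^\gamma$ denote the distributions of the feedback. The $\chi^2$-bound yields
$$\sum_y\mathrm{KL}\big(Q_0^\gamma\|Q_y^\gamma\big)\lesssim\epsilon^2\big(1+q\,m(\gamma)\big).\tag{12}$$

### Third part: conclusion

Note that $T/q^2\asymp T^{(d+2)/(d+4)}$, which is $T^{3/5}$ for $d=1$ and $T^{2/3}$ for $d=2$. If the regret under $P_0$ is at least $T/q^2$, we are done. Otherwise (10) gives $\mathbb E_0\sum_tm(\gamma_t)\lesssim T/q$.

By (12) and the chain rule, the average over $y$ of the divergence of the whole interaction is then
$$\lesssim\epsilon^2Tq^{-d}=\theta^2Tq^{-(d+4)}\le\theta^2.$$
Let $N_y$ be the number of rounds in which the played schedule visits $B_y$. The average of $\mathbb E_0N_y$ over $y$ is $\lesssim Tq^{-d}$. By Pinsker's inequality, the average of $\mathbb E_yN_y$ is $\lesssim T(q^{-d}+\theta)$.

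For small $\theta$ and large $T$, some $y$ therefore has $\mathbb E_yN_y\le\kappa T/8$. By (11), the regret under $P_y$ is at least
$$\epsilon\Big(\frac{\kappa T}4-\frac{\kappa T}8\Big)\gtrsim\frac T{q^2}.\qquad∎$$
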